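# Accuracy limits of spectral $L_2$-$L_2$-gain bounds for quadratic output systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the $L_2$-$L_2$ gain of a stable single-input system with $n$ states and output $x^{\mathsf T}Mx$ can be bounded by spectral norms of polynomial-size matrices that depend linearly on $M$. Up to a factor two, this class contains Hillebrecht's anti-diagonal bound. With polynomially many matrices, every such bound overestimates the gain by a factor of order at least $\sqrt n/\log^2 n$ in the worst case. With $D$ matrices of sufficiently large polynomial size, where $\log^4 n\le\log D\le n/\log n$, the best worst-case factor has order exactly $\sqrt{n/\log D}$ among controllable systems with polynomially bounded pole ratio. A new bound based on multisine inputs attains this rate. We also construct two systems whose bivariate frequency responses have the same magnitude everywhere, while their gains differ by a factor of order at least $\sqrt n/\log n$.

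## 1. Introduction

We consider linear systems with one input and one quadratic output (LQO systems),

$$
\dot x(t)=Ax(t)+Bu(t),\qquad x(0)=0,\qquad y(t)=x(t)^{\mathsf T}Mx(t).\tag{1.1}
$$

Here $A\in\mathbb R^{n\times n}$ is Hurwitz, $B\in\mathbb R^n$, and $M$ belongs to the space $\mathbb S^n$ of real symmetric matrices. Outputs of this kind describe energies, costs and variances. The $L_2$-$L_2$ gain and the bivariate transfer function are

$$
\gamma(M)=\sup_{u\ne0}\frac{\|y\|_{L_2}}{\|u\|_{L_2}^2},\qquad
\widetilde G(s_1,s_2)=B^{\mathsf T}(s_1I-A^{\mathsf T})^{-1}M(s_2I-A)^{-1}B .
$$

Earlier work on model order reduction introduced an $\mathcal H_2$-norm [2] and an $\mathcal H_\infty$-norm [9] for LQO systems. Hillebrecht [8, Thm. 2.1] then proved the anti-diagonal bound

$$
\gamma(M)\le\beta(M):=\sup_{\omega\in\mathbb R}\Big(\frac1{2\pi}\int_{\mathbb R}|\widetilde G(i\sigma,i\omega-i\sigma)|^2\,d\sigma\Big)^{1/2}.
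$$

If $P$ is the controllability Gramian, [8, Thm. 3.3] gives

$$
\beta(M)=\sqrt2\,\sup_{\omega\in\mathbb R}|P^{1/2}Y_\omega B|,\qquad (A^{\mathsf T}-i\omega I)Y_\omega+Y_\omega A=M.\tag{1.2}
$$

Thus $\beta$ is the $\mathcal H_\infty$-norm of an auxiliary linear system whose transfer function is linear in $M$. For linear outputs, an expression of this type equals the gain. We ask whether a larger auxiliary system, or one with more frequency variables, can recover $\gamma$ at least up to a constant.

Our answer has two parts. First, Theorem 3.1 gives an unconditional lower bound for all expressions built as a maximum of spectral norms of matrices linear in $M$. In particular, no polynomial-size auxiliary system of the above type improves the worst-case accuracy of $\beta$ by more than a factor of order $\log^2n$ (Corollary 3.5 and Remark 4.3). Second, Theorem 4.1 constructs bounds that become more accurate as more matrices are allowed. Theorem 5.1 combines the two parts into an exact rate. The example in Section 6 gives a similar obstruction for arbitrary bounds that use only $A$, $B$ and the magnitude of $\widetilde G$.

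The closest results outside systems theory concern the injective norm of $n\times n\times n$ tensors. Approximation factors of order $\sqrt{n/\log n}$ are known for this and related trilinear problems [7, 11], and our splitting into blocks follows the covering idea of [7]. A lower bound of order $n^{1/4}$, up to logarithms, holds for polynomial-time algorithms under a low-degree conjecture [13]. These results do not directly apply here, since $M$ has only $O(n^2)$ entries and the input space is infinite-dimensional.

Our lower bound uses a discrete norm that Kato, Miyachi and Tomita [10] associated with bilinear Fourier multipliers. It also uses iterated noncommutative Khintchine inequalities [1, 6]. For an earlier use of Khintchine inequalities in lower bounds for linear embeddings, see [12].

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. Function norms carry a subscript. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide absolute constants unless stated otherwise. The Fourier transform of $u$ is $U(\omega)=\int u(t)e^{-i\omega t}dt$, and $u$ has *spectrum in* $E$ if $U$ vanishes outside $E$. By time invariance and density, $\gamma$ is unchanged if inputs are taken on the whole line, with state $x_u(t)=\int_0^\infty e^{As}Bu(t-s)\,ds$. We do so throughout. The *pole ratio* is $\kappa=\max|\lambda|/\min|\operatorname{Re}\lambda|$, where $\lambda$ ranges over the eigenvalues of $A$. Random signs are independent and uniform on $\{\pm1\}$.

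## 2. Spectral bounds and their relation to $\mathcal H_\infty$-norms

We first define the class of bounds and then show that it covers suprema over frequencies.

**Definition 2.1.** Fix $(A,B)$. A *spectral bound of size $N$ and length $D$* is a function

$$
b(M)=\max_{1\le\alpha\le D}\|L_\alpha(M)\|
$$

with $b\ge\gamma$ on $\mathbb S^n$, where each $L_\alpha$ is a real-linear map into complex matrices with at most $N$ rows and columns. It has *loss $K$* if $b\le K\gamma$ on $\mathbb S^n$.

The maps $L_\alpha$ may depend on $(A,B)$ in any way. The following discretization result is proved in Appendix A.

**Proposition 2.2.** *Let $d,\Delta\ge1$ be integers, let $\Omega\subset\mathbb R^d$ be nonempty, and let $w:\Omega\to\mathbb C$ be arbitrary. Let $\Pi(M,\omega)$ be a matrix with at most $N$ rows and columns that is real-linear in $M$ and polynomial of degree at most $\Delta$ in each component of $\omega$. Suppose that*

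$$
h(M)=\sup_{\omega\in\Omega}\|w(\omega)\Pi(M,\omega)\|\tag{2.1}
$$

*is finite for all $M$. Then there are at most $(3d\Delta)^{2d}$ points $\omega_\alpha\in\Omega$, independent of $M$, such that*

$$
h(M)\le2\max_\alpha\|w(\omega_\alpha)\Pi(M,\omega_\alpha)\|.
$$

**Remark 2.3.** By Cramer's rule, (1.2) has the form (2.1) with $d=1$, $N=n$ and $\Delta=n^2$. The form (2.1) also covers

$$
\big\|\mathcal C(M)(sI-\mathcal A)^{-1}\mathcal B+\mathcal D(M)\big\|_{\mathcal H_\infty},\tag{2.2}
$$

where $\mathcal A$ is Hurwitz of order $\Delta$, the matrices $\mathcal A,\mathcal B$ do not depend on $M$, and $\mathcal C,\mathcal D$ are linear. Here $N$ bounds the numbers of inputs and outputs. Further examples are weighted suprema of $|\widetilde G(i\omega_1,i\omega_2)|$ and all seminorms induced by a semi-inner product on $\mathbb S^n$.

## 3. Lower bound for the loss of spectral bounds

In this section we construct, in each dimension, one pair $(A,B)$ that limits all spectral bounds.

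**Theorem 3.1.** *For every $n\ge16$ there is a controllable pair $(A,B)$, with $A$ Hurwitz and $\kappa\lesssim n$, such that every spectral bound of size $N$, length $D$ and loss $K$ satisfies*

$$
K\gtrsim\frac{\sqrt n}{\log^2(nN)+\sqrt{\log D}}.
$$

The proof uses three lemmas. Lemma 3.2 identifies the gain of a bank of resonators with a discrete norm. Lemma 3.3 shows that this norm is small for independent random signs. Lemma 3.4 deduces that a single linear map cannot detect a family of sign patterns for which the norm is large.

Put $k=\lfloor n/8\rfloor$ and $J=\{\pm1,\dots,\pm2k\}$. For $\Lambda>4$ and $\mu\in J$, let

$$
\lambda_\mu=-1+i\Lambda\mu,\qquad \varphi_\mu(s)=\frac1{s-\lambda_\mu},\qquad \chi(s)=\prod_{\mu\in J}(s-\lambda_\mu).
$$

Let $(A,B)$ be the real controllable companion pair with

$$
(sI-A)^{-1}B=\frac{(1,s,\dots,s^{n-1})^{\mathsf T}}{\chi(s)^2(s+1)^{n-8k}}.\tag{3.1}
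$$

Comparing coefficients shows that every symmetric real rational function with denominator $\chi(s_1)^2\chi(s_2)^2$, strictly proper in each variable, is the bivariate transfer function of a unique $M\in\mathbb S^n$.

For $c\in\mathbb C^{k\times k}$, let $\hat c$ be the symmetric $J\times J$ array with

$$
\hat c_{j,k+l}=c_{jl},\qquad \hat c_{-j,-k-l}=\overline{c_{jl}}\qquad(1\le j,l\le k),
$$

and with zeros in all positions not fixed by these relations and symmetry. Define $M_c$ by the transfer function

$$
\widetilde G_c(s_1,s_2)=\sum_{\mu,\nu\in J}\hat c_{\mu\nu}\,\varphi_\mu(s_1)^2\varphi_\nu(s_2)^2.\tag{3.2}
$$

The map $c\mapsto M_c$ is real-linear. For $p,q\in\mathbb C^k$, set

$$
c[p,q]_s=\sum_{j+l=s}c_{jl}p_jq_l\quad(2\le s\le2k),\qquad \|c\|_*=\max_{|p|=|q|=1}|c[p,q]|.
$$

The first lemma is a rational counterpart of [10, Thm. 1.3], which treats compactly supported bumps.

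**Lemma 3.2.** *There is an absolute constant $\Lambda_0>4$ such that, for all $k$, all $c$ and all $\Lambda\ge\Lambda_0$,*

$$
\|c\|_*\lesssim\gamma(M_c)\le8\|c\|_*.
$$

*Proof.* We use the Sobolev norm $\|f\|_{H^1}^2=\|f\|_{L_2}^2+\|\dot f\|_{L_2}^2$. Comparison with an integral gives

$$
\sum_{j\in\mathbb Z}\frac1{1+(\omega-\Lambda j)^2}\le1+\frac\pi\Lambda\le2.\tag{3.3}
$$

Write the response of the filter $\varphi_j^2$ to a real input $u$ as $e^{i\Lambda jt}a_j(t)$. The Fourier transform of $a_j$ is $U(\omega+\Lambda j)/(1+i\omega)^2$. For $p=(a_1,\dots,a_k)$ and $q=(a_{k+1},\dots,a_{2k})$, inequality (3.3) yields

$$
\|p\|_{H^1}^2+\|q\|_{H^1}^2\le2\|u\|_{L_2}^2.\tag{3.4}
$$

The output is $y=4\operatorname{Re}S(c[p,q])$, where $Sf=\sum_se^{i\Lambda(k+s)t}f_s$.

The Cauchy–Schwarz inequality in the frequency domain, with the weights in (3.3), gives $\|Sf\|_{L_2}\le\sqrt2\|f\|_{H^1}$. Moreover, $\sup_t|f(t)|^2\le\frac12\|f\|_{H^1}^2$. By the product rule, all $H^1$-functions $p,q$ therefore satisfy

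$$
\|S(c[p,q])\|_{L_2}\le2\|c\|_*\|p\|_{H^1}\|q\|_{H^1}.\tag{3.5}
$$

Together with (3.4), this proves the upper bound.

For the lower bound, let the unit vectors $p^0,q^0$ attain $\|c\|_*$. Put $(v_1,\dots,v_{2k})=(p^0,q^0)$ and $v_{-j}=\overline{v_j}$. The function $\psi(t)=\sin(t)/(\sqrt\pi\,t)$ has unit norm and spectrum in $[-1,1]$. The input

$$
u(t)=\psi(t)\sum_{\mu\in J}v_\mu e^{i\Lambda\mu t}
$$

is real, and $\|u\|_{L_2}^2=4$. Let $g$ be the response of $(s+1)^{-2}$ to $\psi$. The part of $a_j$ with spectrum in $[-1,1]$ is $v_jg$. The other frequency bands contribute

$$
\sum_{j=1}^{2k}\|a_j-v_jg\|_{H^1}^2\le4\sum_{m\in\mathbb Z\setminus\{0\}}(\Lambda|m|-1)^{-2}\lesssim\Lambda^{-2}.
$$

By (3.5) and bilinearity, $y$ differs from $4\operatorname{Re}S(g^2c[p^0,q^0])$ by $O(\|c\|_*/\Lambda)$ in $L_2$. Since $g^2$ has spectrum in $[-2,2]$, the summands of $S(g^2c[p^0,q^0])$ and their conjugates are mutually orthogonal. Hence

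$$
\|y\|_{L_2}\ge\big(\sqrt8\,\|g^2\|_{L_2}-O(1/\Lambda)\big)\|c\|_*.
$$

The function $g$ is fixed and nonzero, so a sufficiently large absolute $\Lambda_0$ works. ∎

We need two standard inequalities for a vector $\xi$ of random signs. By [14, Thm. 4.1.1], complex matrices $H_j$ with at most $N$ rows and columns satisfy

$$
\mathbb E\Big\|\sum_j\xi_jH_j\Big\|\le\sqrt{2\log(2N)}\,\max\Big\{\Big\|\sum_jH_jH_j^{\mathsf H}\Big\|,\Big\|\sum_jH_j^{\mathsf H}H_j\Big\|\Big\}^{1/2}.\tag{3.6}
$$

By [5, Thm. 6.10], rescaled to $[-1,1]$, every convex $1$-Lipschitz function $F$ satisfies

$$
\mathbb P\big(F(\xi)>\mathbb EF(\xi)+t\big)\le e^{-t^2/8}\qquad(t>0).\tag{3.7}
$$

For $D$ such functions, a union bound and integration give, with an absolute constant $C$,

$$
\mathbb E\max_\alpha F_\alpha\le\max_\alpha\mathbb EF_\alpha+C\sqrt{\log(2D)}.\tag{3.8}
$$

The general tensor estimate in [4] would give the next lemma with $\log^4k$. A direct argument gives a smaller power.

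**Lemma 3.3.** *For $k\ge2$, a $k\times k$ matrix $\varepsilon$ of random signs satisfies $\mathbb E\|\varepsilon\|_*^2\lesssim\log^2k$.*

*Proof.* For $1\le m\le k$, let $X_m$ be the supremum of $|\varepsilon[p,q]|$ over real vectors such that

- $|p|\le1$ and $p$ has at most $2m$ nonzero entries;
- $\max_l|q_l|\le m^{-1/2}$ and $q$ has at most $m$ nonzero entries.

Define $X'_m$ with the conditions on $p$ and $q$ exchanged.

For a fixed admissible pair, $\mathbb E|\varepsilon[p,q]|^2=|p|^2|q|^2\le1$. The Cauchy–Schwarz inequality on each anti-diagonal gives $|c[p,q]|\le m^{-1/2}\|c\|_F$ for all $c$, where $\|\cdot\|_F$ is the Frobenius norm. Thus (3.7) applies to $\sqrt m\,|\varepsilon[p,q]|$.

There are at most $k^{3m}$ pairs of nonempty supports. For each, take $1/2$-nets of the two balls in their respective norms, with at most $5^{2m}$ and $5^m$ points. The supremum over the balls is at most four times the maximum over the nets. Consequently,

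$$
\mathbb P\big(X_m>4(1+t)\big)\le(5k)^{3m}e^{-mt^2/8}.
$$

Take $t^2=48\log(5k)$ and sum over $m$. With probability at least $1-1/k$, all $X_m$ and $X'_m$ are $O(\sqrt{\log k})$.

Now let $p,q$ be real unit vectors. Order the entries of $p$ by decreasing modulus, and let $p^{(r)}$ retain those of ranks $2^r,\dots,2^{r+1}-1$, for $0\le r\le\log_2k$. Put $w_r(p)=2^{r/2}\max_j|p^{(r)}_j|$. Then $w_0(p)\le1$ and $w_r(p)^2\le2|p^{(r-1)}|^2$ for $r\ge1$. Hence $\sum_rw_r(p)\lesssim\sqrt{\log k}$. Decompose $q$ in the same way. On the event above,

$$
\begin{aligned}
|\varepsilon[p,q]|&\le\sum_r\Big|\varepsilon\Big[\sum_{r'\le r}p^{(r')},q^{(r)}\Big]\Big|+\sum_r\Big|\varepsilon\Big[p^{(r)},\sum_{r'<r}q^{(r')}\Big]\Big|\\
&\le\sum_r\big(X_{2^r}w_r(q)+X'_{2^r}w_r(p)\big)\lesssim\log k.
\end{aligned}
$$

Passing to complex vectors costs at most a factor two. Outside the event we use $\|\varepsilon\|_*^2\le k$, which follows from the Cauchy–Schwarz inequality. ∎

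For $\xi,\eta\in\mathbb R^k$ and real $\zeta=(\zeta_2,\dots,\zeta_{2k})$, define the matrix

$$
\theta_{jl}=\xi_j\eta_l\zeta_{j+l}.\tag{3.9}
$$

If $\xi,\eta,\zeta$ consist of signs, the $2k-1$ entries of $\theta[\xi/\sqrt k,\eta/\sqrt k]$ have absolute values summing to $k$. In that case

$$
\|\theta\|_*\ge\sqrt{k/2}.\tag{3.10}
$$

**Lemma 3.4.** *Let $k\ge2$, and let $L:\mathbb R^{k\times k}\to\mathbb C^{N\times N}$ be real-linear with $\|L(c)\|\le\|c\|_*$ for all $c$. If $\xi,\eta,\zeta$ consist of random signs, then*

$$
\mathbb E\|L(\theta)\|\lesssim\log^2(kN).
$$

*Proof.* Put $H_{jl}=L(e_je_l^{\mathsf T})$. For a set $\mathcal S$ of positions, let $\varepsilon_{\mathcal S}$ have random signs on $\mathcal S$ and zeros elsewhere. Then

$$
\Big\|\sum_{(j,l)\in\mathcal S}H_{jl}H_{jl}^{\mathsf H}\Big\|=\big\|\mathbb E\,L(\varepsilon_{\mathcal S})L(\varepsilon_{\mathcal S})^{\mathsf H}\big\|\le\mathbb E\|\varepsilon_{\mathcal S}\|_*^2,\tag{3.11}
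$$

and the same bound holds for $H_{jl}^{\mathsf H}H_{jl}$. The right-hand side equals $1$ if $\mathcal S$ is one row or one column. By Lemma 3.3, it is $O(\log^2k)$ if $\mathcal S$ contains all positions.

Let $\ell=\sqrt{2\log(2kN)}$. We apply (3.6) three times. With $R_j=\sum_l\eta_l\zeta_{j+l}H_{jl}$, averaging over $\xi$ gives

$$
\mathbb E_\xi\|L(\theta)\|\le\ell\Big(\Big\|\sum_je_j\otimes R_j\Big\|+\Big\|\sum_je_j\otimes R_j^{\mathsf H}\Big\|\Big).
$$

It suffices to estimate the first term, because $c\mapsto L(c)^{\mathsf H}$ satisfies the same hypothesis as $L$.

We have $\sum_je_j\otimes R_j=\sum_l\eta_lV_l$, where $V_l=\sum_j\zeta_{j+l}e_j\otimes H_{jl}$. These matrices satisfy

$$
\sum_lV_l^{\mathsf H}V_l=\sum_{j,l}H_{jl}^{\mathsf H}H_{jl},\qquad
[V_1\ \cdots\ V_k]=\sum_s\zeta_sZ_s,\qquad
Z_s=\sum_{j+l=s}e_je_l^{\mathsf T}\otimes H_{jl}.
$$

Averaging over $\eta$ and using (3.11) therefore gives

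$$
\mathbb E_\eta\Big\|\sum_je_j\otimes R_j\Big\|\lesssim\ell\Big(\log k+\Big\|\sum_s\zeta_sZ_s\Big\|\Big).
$$

An anti-diagonal meets each row and each column at most once. Hence

$$
\sum_sZ_sZ_s^{\mathsf H}=\sum_je_je_j^{\mathsf T}\otimes\sum_lH_{jl}H_{jl}^{\mathsf H},\qquad
\sum_sZ_s^{\mathsf H}Z_s=\sum_le_le_l^{\mathsf T}\otimes\sum_jH_{jl}^{\mathsf H}H_{jl}.
$$

Both matrices are block diagonal and have norm at most $1$ by (3.11). Thus $\mathbb E_\zeta\|\sum_s\zeta_sZ_s\|\le\ell$. Altogether, $\mathbb E\|L(\theta)\|\lesssim\ell^2(\log k+\ell)\lesssim\log^2(kN)$. ∎

*Proof of Theorem 3.1.* Take the pair (3.1) with $\Lambda=\Lambda_0$, so that $\kappa\lesssim n$. Let $b$ be a spectral bound with loss $K$, and pad its matrices with zeros to size $N\times N$. By Lemma 3.2, each map $c\mapsto L_\alpha(M_c)/(8K)$ satisfies the hypothesis of Lemma 3.4. Put

$$
F_\alpha(\xi,\eta,\zeta)=\frac{\|L_\alpha(M_\theta)\|}{8K}\le\|\theta\|_*.
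$$

We claim that $F_\alpha$ is convex and $1$-Lipschitz in each argument when the other two are sign vectors. It is a seminorm in each argument, so it suffices to bound $\|\theta\|_*$. Let $|p|=|q|=1$. If $\eta,\zeta$ are sign vectors, then

$$
|\theta[p,q]|^2\le|\xi|^2\sum_s\sum_{j+l=s}|p_j|^2|q_l|^2=|\xi|^2.
$$

The argument $\eta$ is treated in the same way. If $\xi,\eta$ are sign vectors, then $|\theta[p,q]_s|\le|\zeta_s|$ for every $s$. This proves the claim.

Both properties survive averaging over the other arguments. We may therefore apply (3.8) successively to $\xi$, $\eta$ and $\zeta$. With Lemma 3.4, this gives

$$
\mathbb E\max_\alpha F_\alpha\lesssim\log^2(kN)+\sqrt{\log(2D)}.
$$

On the other hand, (3.10) and Lemma 3.2 show that, for every choice of signs,

$$
8K\max_\alpha F_\alpha=b(M_\theta)\ge\gamma(M_\theta)\gtrsim\sqrt k.
$$

Since $k\asymp n$, the theorem follows. ∎

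**Corollary 3.5.** *For the pair in Theorem 3.1, suppose that an expression (2.1) satisfies $\gamma\le h\le K\gamma$ on $\mathbb S^n$. Then*

$$
K\gtrsim\frac{\sqrt n}{\log^2(nN)+\sqrt{d\log(3d\Delta)}}.
$$

*Proof.* Proposition 2.2 produces a spectral bound of size $N$, length at most $(3d\Delta)^{2d}$ and loss $2K$. ∎

In particular, an auxiliary system (2.2) can reproduce the gain up to a fixed factor only if $\log\max\{N,\Delta\}$ grows at least like $n^{1/4}$.

## 4. Multisine-based gain bound

We now construct bounds whose loss decreases with their length.

**Theorem 4.1.** *There is an absolute constant $C_0$ with the following property. Let $(A,B)$ be a controllable single-input pair of order $n\ge2$, with $A$ Hurwitz, and let $m\ge1$ be an integer. Then there is a spectral bound with*

$$
N\le(n\kappa)^{C_0},\qquad D\le25^m(n\kappa)^{C_0},\qquad K\le64\sqrt{\frac nm+\log_2(98n\kappa)}.
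$$

A change of state coordinates acts linearly on $M$ and preserves the gain. We may therefore assume $P=I$, that is, $A+A^{\mathsf T}=-BB^{\mathsf T}$. Then $|x_u(t)|\le\|u\|_{L_2}$. Any state $x_0\in\mathbb C^n$ is reached at time $t_0$ by the input $B^{\mathsf T}e^{A^{\mathsf T}(t_0-t)}x_0$ on $(-\infty,t_0)$, whose norm is $|x_0|$.

Put $\phi(\omega)=(i\omega I-A)^{-1}B$ and $\tau(\omega)=|\phi(\omega)|^2$. In these coordinates $\phi\phi^{\mathsf H}$ is the sum of $(i\omega I-A)^{-1}$ and its adjoint. Taking traces gives

$$
\tau(\omega)=\sum_{\lambda}\frac{2|\operatorname{Re}\lambda|}{|i\omega-\lambda|^2},\qquad\int_{\mathbb R}\tau(\omega)\,d\omega=2\pi n,\tag{4.1}
$$

where the eigenvalues are counted with multiplicity.

For complex inputs, let $\mathcal Y(u,v)=x_u^{\mathsf T}Mx_v$. If $w\in L_2$ is real, polarization shows that the real symmetric form $\int w\,\mathcal Y(u,v)\,dt$ has norm at most $\gamma(M)\|w\|_{L_2}$. Its complexification has the same norm. Splitting a complex $w$ into real and imaginary parts gives

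$$
\|\mathcal Y(u,v)\|_{L_2}\le\sqrt2\,\gamma(M)\|u\|_{L_2}\|v\|_{L_2}.\tag{4.2}
$$

The matrices in the next lemma are scaled sections of a harmonic transfer function [15]. They describe the map $v\mapsto\mathcal Y(u,v)$ when $u$ is a multisine with amplitudes $p$.

**Lemma 4.2.** *Let $T>0$. Let $X$ and $X'$ be finite sets, each contained in a coset of $(2\pi/T)\mathbb Z$, with $\tau\le T$ on $X\cup X'$. For $p\in\mathbb C^X$, define $L_p(M):\mathbb C^{X'}\to\mathbb C^{X+X'}$ by*

$$
(L_p(M)q)_z=\frac1{\sqrt T}\sum_{\substack{\sigma\in X,\ \omega\in X'\\ \sigma+\omega=z}}\widetilde G(i\sigma,i\omega)\,p_\sigma q_\omega.
$$

*Then $\|L_p(M)\|\le\sqrt8\,\gamma(M)|p|$.*

*Proof.* Let $|p|=|q|=1$. The multisines $\sum p_\sigma e^{i\sigma t}$ and $\sum q_\omega e^{i\omega t}$ have the steady states

$$
x_1(t)=\sum_\sigma p_\sigma\phi(\sigma)e^{i\sigma t},\qquad x_2(t)=\sum_\omega q_\omega\phi(\omega)e^{i\omega t}.
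$$

Distinct exponentials from one coset are orthogonal on every interval of length $T$. The mean of $|x_1|^2+|x_2|^2$ is thus at most $2T$. Choose a time $t_0$ at which this sum is at most $2T$.

Define $u$ and $v$ by steering to $x_1(t_0)$ and $x_2(t_0)$ as above, applying the multisines on $[t_0,t_0+T]$, and then switching off. Then $\|u\|_{L_2}^2+\|v\|_{L_2}^2\le4T$. On $[t_0,t_0+T]$,

$$
\mathcal Y(u,v)=\sqrt T\sum_z(L_p(M)q)_ze^{izt}.
$$

Orthogonality and (4.2) give $T|L_p(M)q|\le\sqrt2\,\gamma(M)\cdot2T$. ∎

*Proof of Theorem 4.1.* Write $\gamma=\gamma(M)$, $R=\max|\lambda|$ and $\delta=\min|\operatorname{Re}\lambda|$.

*Step 1: restriction to a finite band.* We have $|B|^2=-2\operatorname{tr}A\le2nR$. In a Schur basis, the strictly upper triangular part of $A$ equals that of $-BB^{\mathsf H}$, whose Frobenius norm is at most $|B|^2$. Therefore $\|A\|\le3nR$.

Steer the state at time $0$ to a unit eigenvector of $M$ for an eigenvalue of modulus $\|M\|$, and switch the input off. For $t\ge0$ we have $|x(t)|\le1$, and hence $|\dot y(t)|\le6nR\|M\|$. Integrating $y^2$ over $[0,1/(6nR)]$ gives

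$$
\|M\|\le\sqrt{18nR}\,\gamma.
$$

Let $W=48nR$. By (4.1), $\tau\le8nR/W^2$ outside $[-W,W]$. Split a real unit input as $u=u_0+u_1$, where $u_0$ is the part with spectrum in $[-W,W]$. Then

$$
\|\mathcal Y(u,u)-\mathcal Y(u_0,u_0)\|_{L_2}=\|\mathcal Y(u+u_0,u_1)\|_{L_2}\le2\|M\|\frac{\sqrt{8nR}}W\le\frac\gamma2.\tag{4.3}
$$

*Step 2: definition of the bound.* For $T\in2^{\mathbb Z}$, put

$$
F_T=\{\omega\in[-W,W]:\tau(\omega)\le T\},\qquad E_T=F_T\setminus F_{T/2}.
$$

Let $\mathcal T$ be the set of $T$ with $E_T\ne\emptyset$. On $[-W,W]$, equation (4.1) gives $2n\delta/(49nR)^2\le\tau\le2n/\delta$. Writing $|E_T|$ for Lebesgue measure, we obtain

$$
\#\mathcal T\le2\log_2(98n\kappa),\qquad\max\mathcal T\le\frac{4n}\delta,\qquad\sum_{T\in\mathcal T}T|E_T|\le4\pi n.\tag{4.4}
$$

For $T\in\mathcal T$, $\ell=2\pi/T$ and $\nu,\nu'\in[0,\ell)$, use Lemma 4.2 with

$$
X_\nu=E_T\cap(\nu+\ell\mathbb Z),\qquad X'_{\nu'}=F_T\cap(\nu'+\ell\mathbb Z).
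$$

Divide $X_\nu$, in increasing order, into blocks of $m$ elements, of which the last may be shorter. Let $\Gamma(M)$ be the supremum of $\|L_p(M)\|$ over $T,\nu,\nu'$ and all $p$ with $|p|\le1$ that are supported in one block. Lemma 4.2 gives $\Gamma\le\sqrt8\,\gamma$. For arbitrary $p\in\mathbb C^{X_\nu}$, summing over the blocks gives

$$
\|L_p(M)\|\le\sqrt{1+\#X_\nu/m}\;|p|\,\Gamma.\tag{4.5}
$$

*Step 3: comparison with the gain.* Let $u$ have spectrum in $E_T$, and let $v$ have spectrum in $F_T$. Fourier inversion gives

$$
\mathcal Y(u,v)=\frac1{2\pi}\int_0^\ell y_\nu\,d\nu,\qquad y_\nu(t)=\sum_{\sigma\in X_\nu}U(\sigma)e^{i\sigma t}\phi(\sigma)^{\mathsf T}Mx_v(t).
$$

Let $p_\nu$ be the restriction of $U$ to $X_\nu$, and let $q_{\nu'}$ be the restriction of $V$ to $X'_{\nu'}$. On the coset $\nu+\nu'+\ell\mathbb Z$, the Fourier transform of $y_\nu$ is $\sqrt T\,L_{p_\nu}(M)q_{\nu'}$, extended by zero. Integrating its squared norm over $\nu'$ and using (4.5) yields

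$$
\|y_\nu\|_{L_2}\le\sqrt{T(1+\#X_\nu/m)}\;|p_\nu|\,\Gamma\,\|v\|_{L_2}.
$$

Now $\int_0^\ell\#X_\nu\,d\nu=|E_T|$ and $\int_0^\ell|p_\nu|^2d\nu=2\pi\|u\|_{L_2}^2$. The Minkowski and Cauchy–Schwarz inequalities give

$$
\|\mathcal Y(u,v)\|_{L_2}\le\Big(1+\frac{T|E_T|}{2\pi m}\Big)^{1/2}\Gamma\,\|u\|_{L_2}\|v\|_{L_2}.\tag{4.6}
$$

Decompose the input $u_0$ of Step 1 into its parts $u^{(T)}$ with spectrum in $E_T$. By symmetry,

$$
\mathcal Y(u_0,u_0)=\sum_{T\in\mathcal T}\mathcal Y\Big(u^{(T)},\,u^{(T)}+2\sum_{T'<T}u^{(T')}\Big).
$$

Each second argument has spectrum in $F_T$ and norm at most $2$. Put $\rho=\sqrt{\#\mathcal T+2n/m}$. By (4.4), (4.6) and the Cauchy–Schwarz inequality, $\|\mathcal Y(u_0,u_0)\|_{L_2}\le2\rho\Gamma$. With (4.3), we conclude that

$$
\gamma\le4\rho\,\Gamma.\tag{4.7}
$$

*Step 4: reduction to finitely many matrices.* Restrict $p$ to a $1/2$-net of the unit ball on its block. Such a net has at most $25^m$ points, and the restriction reduces $\Gamma$ by at most a factor two.

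By (4.1), the equations $\tau=T$ and $\tau=T/2$ have at most $2n$ real solutions each. As $\nu,\nu'$ vary, the index sets $\{j:\nu+\ell j\in E_T\}$ and $\{j:\nu'+\ell j\in F_T\}$ therefore take only $O(n)$ values each. By (4.4), they lie in an interval of $O(n^2\kappa)$ integers.

Fix $T$, the two index sets, a block and a net point. There are at most $25^m(n\kappa)^{O(1)}$ such choices. For each, $L_p(M)$ has $O(n^2\kappa)$ rows and columns. It is rational in $(\nu,\nu')$, with a common denominator independent of $M$ and with degrees $O(n^3\kappa)$. Proposition 2.2 replaces the supremum over $(\nu,\nu')$ by a maximum over $(n\kappa)^{O(1)}$ points, at the cost of another factor two.

Let $b$ be $16\rho$ times the maximum of the remaining norms. Then (4.7) and Lemma 4.2 give $\gamma\le b\le16\sqrt8\,\rho\,\gamma$. The stated loss follows from (4.4). ∎

**Remark 4.3.** Applied to one-point sets, Lemma 4.2 gives

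$$
|\widetilde G(i\sigma,i\omega)|^2\le8\gamma(M)^2\max\{\tau(\sigma),\tau(\omega)\}.
$$

By (4.1), it follows that $\beta\le4\sqrt n\,\gamma$ for every controllable single-input pair with $A$ Hurwitz, regardless of $\kappa$. Among expressions (2.2) of polynomial size and order, the anti-diagonal bound thus has optimal worst-case loss up to a factor of order $\log^2n$.

## 5. Optimal trade-off between length and loss

We now combine the two estimates. Fix $a\ge2$ and $a'\ge C_0(a+1)$. For a given pair $(A,B)$, consider the infimum of the losses of spectral bounds of size at most $n^{a'}$ and length at most $D$. Let $K^\star(n,D)$ be the supremum of this quantity over all controllable single-input pairs of order $n$ with $A$ Hurwitz and $\kappa\le n^a$.

**Theorem 5.1.** *For all sufficiently large $n$ and all $D$ with $\log^4n\le\log D\le n/\log n$,*

$$
K^\star(n,D)\asymp\sqrt{\frac n{\log D}}.
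$$

*The constants and the threshold for $n$ depend only on $a$ and $a'$.*

*Proof.* For large $n$, the pair in Theorem 3.1 has $\kappa\le n^a$. Since $\log^2(nN)\lesssim\sqrt{\log D}$, that theorem gives the lower bound.

For the upper bound, apply Theorem 4.1 with $m=\lfloor(\log D)/7\rfloor$. For large $n$, both $25^m$ and $(n\kappa)^{C_0}$ are at most $\sqrt D$. Moreover, $n/m+\log_2(98n\kappa)\lesssim n/\log D$. ∎

## 6. Example: equal magnitudes and different gains

The gain of a scalar linear system is determined by the magnitude of its frequency response. The bound $\beta$ also depends only on this magnitude. The next example shows that discarding the phase already forces a loss of nearly $\sqrt n$, with no linearity assumption on the bound.

**Theorem 6.1.** *For every $n\ge16$ there are a controllable single-input pair $(A,B)$, with $A$ Hurwitz, and matrices $M_1,M_2\in\mathbb S^n$ such that*

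$$
|\widetilde G_1|=|\widetilde G_2|\ \text{ on }i\mathbb R\times i\mathbb R,\qquad\gamma(M_1)\gtrsim\frac{\sqrt n}{\log n}\,\gamma(M_2)>0.
$$

*Proof.* We use the pair (3.1), with $\Lambda$ to be chosen. By Lemma 3.3, there is a sign matrix $\varepsilon$ with $1\le\|\varepsilon\|_*\lesssim\log k$. Choose $r_{jl}\in\{1,i\}$ with $r_{jl}^2=\varepsilon_{jl}$, and put

$$
Q(s_1,s_2)=\sum_{\mu,\nu\in J}\hat r_{\mu\nu}\varphi_\mu(s_1)\varphi_\nu(s_2)=\frac{f(s_1,s_2)}{\chi(s_1)\chi(s_2)},\qquad
Q^\sharp(s_1,s_2)=\frac{f(-s_1,-s_2)}{\chi(s_1)\chi(s_2)}.
$$

The polynomial $f$ is real and symmetric, so $|Q^\sharp|=|Q|$ on $i\mathbb R\times i\mathbb R$. By (3.1), the functions

$$
\widetilde G_1=QQ^\sharp,\qquad\widetilde G_2=Q^2
$$

define matrices $M_1,M_2\in\mathbb S^n$. Their magnitudes agree exactly.

To estimate the gains, let $\Theta_\mu=\prod_{\nu\ne\mu}(1-2\varphi_\nu)$. Each factor equals $(s+\overline{\lambda_\nu})/(s-\lambda_\nu)$ and has modulus one on $i\mathbb R$. The identity

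$$
\frac{\chi(-s)}{\chi(s)}\,\varphi_{-\mu}(-s)=-\Theta_\mu(s)\varphi_\mu(s)
$$

gives

$$
Q^\sharp(s_1,s_2)=\sum_{\mu,\nu\in J}\overline{\hat r_{\mu\nu}}\,(\Theta_\mu\varphi_\mu)(s_1)\,(\Theta_\nu\varphi_\nu)(s_2).
$$

Keep $k$ fixed and let $\Lambda\to\infty$. For $\mu\ne\nu$, the product $\varphi_\mu\varphi_\nu=(\varphi_\mu-\varphi_\nu)/(\lambda_\mu-\lambda_\nu)$ tends to zero in both $\mathcal H_2$ and $\mathcal H_\infty$. The same holds for $\varphi_\mu\Theta_\nu\varphi_\nu$. It also holds for $(\Theta_\mu-1)\varphi_\mu^2$, because $|\Theta_\mu-1|\le2\sum_{\nu\ne\mu}|\varphi_\nu|$ on $i\mathbb R$.

A term $g_1(s_1)g_2(s_2)$ in a transfer function contributes an output of norm at most $\|g_1\|_{\mathcal H_2}\|g_2\|_{\mathcal H_\infty}\|u\|_{L_2}^2$. Let $\mathbf 1$ be the all-ones matrix. Expanding $QQ^\sharp$ and $Q^2$ and comparing with (3.2), we obtain

$$
\gamma(M_1-M_{\mathbf 1})\to0,\qquad\gamma(M_2-M_\varepsilon)\to0.
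$$

The gain is a seminorm in $M$, and the constants in Lemma 3.2 do not depend on $\Lambda$. For large $\Lambda$, that lemma and (3.10) give $\gamma(M_1)\gtrsim\sqrt k$ and $0<\gamma(M_2)\lesssim\log k$. ∎

Any valid gain bound that depends only on $A$, $B$ and the magnitude of the frequency response takes the same value on both systems. It therefore overestimates $\gamma(M_2)$ by a factor of order at least $\sqrt n/\log n$. By Remark 4.3, the gain ratio of two such systems cannot exceed $4\sqrt n$.

## 7. Conclusion

No $\mathcal H_\infty$-expression (2.2) of polynomial size and order recovers the gain of all LQO systems up to a constant, even for one input and one output. The anti-diagonal bound of [8] has optimal worst-case accuracy up to logarithmic factors in this class, and also among bounds that discard the phase. More matrices do help. Under the assumptions of Theorem 5.1, the optimal loss has order $\sqrt{n/\log D}$, and the multisine bound attains it.

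Two questions remain open. For polynomial size, length and pole ratio, our estimates leave a gap between $\sqrt n/\log^2n$ and $\sqrt{n/\log n}$. Moreover, our lower bounds do not cover general phase-sensitive certificates that use matrices nonlinear in $M$ or matrix inequalities with auxiliary variables.

## References

[1] A. S. Bandeira, K. Lucca, P. Nizić-Nikolac, and R. van Handel. Matrix chaos inequalities and chaos of combinatorial type. arXiv:2412.18468.

[2] P. Benner, P. Goyal, and I. Pontes Duff. Gramians, energy functionals, and balanced truncation for linear dynamical systems with quadratic outputs. *IEEE Trans. Automat. Control*, 67(2):886–893, 2022.

[3] T. Bloom, L. Bos, J.-P. Calvi, and N. Levenberg. Polynomial interpolation and approximation in $\mathbb C^d$. *Ann. Polon. Math.*, 106:53–81, 2012.

[4] M. T. Boedihardjo. Injective norm of random tensors with independent entries. arXiv:2412.21193.

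[5] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[6] U. Haagerup and G. Pisier. Bounded linear operators between $C^*$-algebras. *Duke Math. J.*, 71:889–925, 1993.

[7] S. He, H. Hu, B. Jiang, and Z. Li. Approximating tensor norms via sphere covering: bridging the gap between primal and dual. *SIAM J. Optim.*, 33, 2023.

[8] B. Hillebrecht. $L_2$-$L_2$-gain bounds for quadratic output systems. arXiv:2607.00552.

[9] B. Hillebrecht and B. Unger. $\mathcal H_\infty$ model order reduction for quadratic output systems. arXiv:2505.12529.

[10] T. Kato, A. Miyachi, and N. Tomita. Notes on lattice bump Fourier multiplier operators on $L^2\times L^2$. arXiv:2011.00465.

[11] S. Khot and A. Naor. Linear equations modulo 2 and the $L_1$ diameter of convex bodies. *SIAM J. Comput.*, 38:1448–1463, 2008.

[12] Y. Li and D. P. Woodruff. Embeddings of Schatten norms with applications to data streams. arXiv:1702.05626.

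[13] R. Tang, Y. Han, and A. R. Zhang. From reverse detection–estimation gaps to computational lower bounds for norm approximation. arXiv:2604.00966.

[14] J. A. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 8:1–230, 2015.

[15] N. M. Wereley and S. R. Hall. Frequency response of linear time periodic systems. In *Proc. 29th IEEE Conference on Decision and Control*, 1990.

## Appendix A. Proof of Proposition 2.2

We use the known device of applying Fekete points to powers of a function; see [3].

*Proof.* Put $m=8d^2\Delta$. Let $\mathcal V$ be the space of bounded functions on $\Omega$ of the form $w^mf$, where $f$ is a complex polynomial of degree at most $m\Delta$ in each variable. Its dimension $D$ satisfies

$$
D\le(m\Delta+1)^d\le(3d\Delta)^{2d},\qquad 2D\le2^m.
$$

For every $M$ and all unit vectors $v_1,v_2$, the function $\big(w\,v_1^{\mathsf H}\Pi(M,\cdot)v_2\big)^m$ belongs to $\mathcal V$. If $D=0$, then $h=0$ and any single point suffices.

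Otherwise, choose a basis $f_1,\dots,f_D$ of $\mathcal V$. The determinant $\det[f_j(\omega_\alpha)]$ is bounded on $\Omega^D$ and is not identically zero. Choose points at which its modulus is at least half its supremum. By Cramer's rule, the Lagrange basis for these points is bounded by $2$. Hence

$$
\sup_\Omega|f|\le2D\max_\alpha|f(\omega_\alpha)|\le2^m\max_\alpha|f(\omega_\alpha)|\qquad(f\in\mathcal V).
$$

Apply this to the $m$-th powers above, take $m$-th roots, and take the supremum over $v_1$ and $v_2$. ∎
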